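# Sharp Bernstein-type rates for approximating analytic arcs by reparameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much a free reparameterization improves the approximation of a fixed analytic arc as the degree $n$ tends to infinity. Suppose that the arc has a parameterization holomorphic in the Bernstein ellipse with parameter $R$, so that the classical error bound is $R^{-n+o(n)}$. Every such plane arc is approximated in Fréchet distance within $R^{-2n+o(n)}$ by real polynomial curves, and within $R^{-3n+o(n)}$ by real rational curves. In $\mathbb R^d$ the exponents $2$ and $3$ become $d/(d-1)$ and $(d+1)/(d-1)$. The first holds for every arc. The second holds for every arc if $d$ is odd, and under an algebraic independence condition if $d\ge4$ is even. In every dimension $d\ge2$, both exponents are exact for almost every graph in a model with random Chebyshev coefficients. The upper bounds are asymptotic existence results.

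## §1 Introduction

Replacing a curve by a polynomial or rational one is a basic step in computer aided geometric design and in root finding [1, 2]. Only the shape of the curve matters in these applications, so its parameterization may be changed to reduce the error.

Earlier work falls into three groups. The first keeps the parameterization fixed. Let $E_R$ be the interior of the ellipse with foci $\pm1$ whose semi-axes sum to $R>1$. By Bernstein's theorem, a function holomorphic in $E_R$ is approximated on $[-1,1]$ within $R^{-n+o(n)}$ by polynomials of degree $n$ [3]. Rational functions reach $R^{-2n+o(n)}$ along a subsequence [4, 5], but in general gain nothing along the full sequence (see Example 1).

The second group fixes the degree and shrinks the arc to a point. Following de Boor, Höllig and Sabin [6], Rababah [7] and Höllig and Koch [8] conjectured that plane polynomial curves of degree $n$ attain approximation order $2n$. There are positive results for conics [9], for generic curves with $n\le5$ [10], and for generic curves with squarefree $n$ [11]. Complex rational plane curves with contact of order $3n-1$ are counted in [12]. The third group begins with Sendov's parametric approximation [13], in which a polynomial change of variable speeds up the convergence for piecewise analytic functions.

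Wang, Qian and Chen [1] approximate $f(\phi(s))$ instead of $f$ on a fixed interval. They observe that a suitable $\phi$ doubles the number of interpolation conditions, and they locate a root with rational curves of growing degree. This raises the question of the best rate that such curves can achieve when the degree of $\phi$ is also counted. Fixed-degree results for general curves do not answer it, because their constants and admissible arc lengths depend on $n$.

This paper answers that question. An *arc* is an injective map $\gamma:[-1,1]\to\mathbb R^d$, $d\ge2$, with $\gamma'\neq0$, that extends holomorphically to $E_R$. A *rational curve of degree at most $n$* is $P=(X_1,\dots,X_d)/W$, where $X_i$ and $W$ are real polynomials of degree at most $n$ and $W\ne0$ on $[-1,1]$. Put

$$\varepsilon_n^{\rm rat}(\gamma)=\inf_{P,\phi}\ \max_{-1\le s\le1}|\gamma(\phi(s))-P(s)|,$$

where $\phi$ runs over the increasing homeomorphisms of $[-1,1]$. Define $\varepsilon_n^{\rm pol}(\gamma)$ in the same way with $W=1$. The main results are

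$$\limsup_{n\to\infty}\varepsilon_n^{\rm pol}(\gamma)^{1/n}\le R^{-d/(d-1)},\tag{1}$$

$$\limsup_{n\to\infty}\varepsilon_n^{\rm rat}(\gamma)^{1/n}\le R^{-(d+1)/(d-1)}.\tag{2}$$

Eq. (1) holds for every arc (Theorem 3). Eq. (2) holds for every arc if $d=2$ or $d$ is odd, and for arcs with algebraically independent derivatives in the other dimensions (Theorems 5 and 6). For almost every random graph, in any dimension, both limits exist and equal the right-hand sides (Theorem 7).

Several ideas come from elsewhere. Attaching many rational curves to gain freedom is familiar from algebraic geometry [14] and from Runge-type theorems [15]. Gluing holomorphic families by an additive splitting is standard in Oka theory [16]. The lower bound uses Vitushkin's method of counting cubes [17].

## §2 The reparameterization method for analytic arcs

### 2.1 Preliminary theory

We use two published results.

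**Theorem 1** (Sacchiero [18]; see also [19]). For $q\ge d\ge2$, a general map $\mathbb P^1\to\mathbb P^d$ of degree $q$ over $\mathbb C$ is an immersion with normal bundle $\bigoplus_{i=1}^{d-1}\mathcal O(b_i)$, where $\sum b_i=(d+1)q-2$ and $|b_i-b_j|\le1$.

For $d=2$ the normal bundle has rank one, and this is just the formula for its degree.

**Theorem 2** (Milnor [20]). A subset of $\mathbb R^\nu$ defined by polynomial equations of degree at most $D$ has at most $D(2D-1)^{\nu-1}$ connected components.

An arc is *nondegenerate* if it lies in no affine hyperplane, or equivalently if $\Delta=\det(\gamma',\dots,\gamma^{(d)})\not\equiv0$. For any $d'\ge d$, an arc in $\mathbb R^d$ is an affine image of a nondegenerate arc in $\mathbb R^{d'}$ with the same $R$: take coordinates in its affine hull and append suitable powers of the parameter. Affine maps preserve degree bounds and multiply errors by at most a constant. So an upper bound for all arcs needs to be proved only for nondegenerate ones.

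A holomorphic map $F$ is called *real* if $F(\bar s)=\overline{F(s)}$. Norms of functions are supremum norms.

We also need the following splitting. Let $\Omega$ be a finite union of Jordan domains with disjoint closures, and let $\Omega'$ consist of one closed Jordan domain inside each of them. By Cauchy's formula, a bounded holomorphic function $v$ on $\Omega\setminus\Omega'$ splits uniquely as

$$v=v^{\rm int}+v^{\rm ext},\tag{3}$$

with $v^{\rm int}$ holomorphic in $\Omega$, and $v^{\rm ext}$ holomorphic outside $\Omega'$ and zero at $\infty$. Both parts are bounded by $C\|v\|$. Indeed, a Cauchy integral over a fixed cycle bounds $v^{\rm ext}$ near $\partial\Omega$, and the maximum principle gives the rest. If the sets are symmetric about the real axis and $v$ is real, both parts are real.

**Lemma 1.** Let $E$ be one of the ellipses $E_r$, and let $\mathfrak B$ be the space of bounded real holomorphic maps $E\to\mathbb C^d$. Let $u^0$ be real and holomorphic near $\overline E$, and let $B$ be real and holomorphic near $u^0(\overline E)$, both with values in $\mathbb C^d$. Suppose that $\det DB(u^0(s))\ne0$ on $\partial E$. For every sufficiently small $\delta>0$ there are $K$ and $\eta>0$ with the following property.

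If $H:\{U\in\mathfrak B:\|U-u^0\|\le\delta\}\to\mathfrak B$ has norm and Lipschitz constant at most $\eta$, then this ball contains a map $U$ such that $U(\pm1)=u^0(\pm1)$ and $B(U)+H(U)$ is a polynomial map of degree at most $K$.

**Proof.** Put $L(s)=DB(u^0(s))$. Let $\chi$ be the real monic polynomial whose zeros, with multiplicities, are those of $(s^2-1)\det L(s)$ in $E$. The matrix $S=\chi L^{-1}$ is holomorphic near $\overline E$ and vanishes at $\pm1$. Division by $\chi$ gives a bounded operator $\mathcal D$ on $\mathfrak B$ such that $F-\chi\mathcal DF$ is always a polynomial of degree less than $\deg\chi$.

For $U=u^0+SV$ we have

$$B(U)=B(u^0)+\chi V+\mathcal N(V),$$

where $\mathcal N(0)=0$ and $\mathcal N$ has Lipschitz constant $O(\beta)$ on the ball $\|V\|\le\beta$. Fix $\beta$ so that $\|S\|\beta\le\delta$ and $\mathcal D\mathcal N$ has Lipschitz constant at most $1/4$ on this ball. Choose a real polynomial map $\Pi_0$ such that $b=B(u^0)-\Pi_0$ satisfies $\|\mathcal Db\|\le\beta/4$. For small $\eta$, the map

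$$V\longmapsto-\mathcal D\big(b+\mathcal N(V)+H(u^0+SV)\big)$$

is a contraction of the ball into itself. At its fixed point, $B(U)+H(U)-\Pi_0$ is a polynomial of degree less than $\deg\chi$. Take $K=\max(\deg\Pi_0,\deg\chi)$. ∎

### 2.2 The idea and the construction for polynomial curves

The idea is to take a low-degree curve that touches $\gamma$, and to let its point of contact move with $s$. Its own parameter is replaced by a high-degree function $w(s)$ that is tiny on $[-1,1]$. Where $w$ is large, only the leading coefficient matters, and Lemma 1 makes that coefficient a polynomial.

Let $\gamma=(x,y)$ be nondegenerate, with $x$ scalar and $y\in\mathbb C^{d-1}$. For $u=(t,a)\in\mathcal U=E_R\times\mathbb C^{d-1}$, define

$$\theta(u,w)=t+x'(t)\sum_{j=1}^{d-1}a_jw^j,\qquad \gamma(\theta(u,w))=\sum_{l\ge0}G_l(u)w^l,\qquad Q(u;w)=\sum_{l=0}^{d-1}G_l(u)w^l.\tag{4}$$

For $x'(t)\ne0$, the linear map $\nu_t(v_x,v_y)=v_y-v_x\,y'(t)/x'(t)$ has kernel $\mathbb C\gamma'(t)$. Put

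$$A(u)=\big(t,\,-\nu_tG_d(u)\big),\qquad B(u)=G_{d-1}(u).$$

Both maps are real and holomorphic on $\mathcal U$, since $G_d$ is divisible by $x'(t)$.

**Lemma 2.** Neither $\det DA$ nor $\det DB$ vanishes identically.

**Proof.** Take $a=(1,0,\dots,0)$ and $t$ with $c=x'(t)\ne0$ and $\Delta(t)\ne0$. For $1\le j\le\min(l,d-1)$,

$$\frac{\partial G_l}{\partial a_j}=\frac{c^{\,l-j+1}}{(l-j)!}\,\gamma^{(l-j+1)}(t).$$

So the $a$-derivatives of $G_d$ are nonzero multiples of $\gamma^{(d)},\dots,\gamma''$, and their images under $\nu_t$ are independent. The $a$-derivatives of $B$ are nonzero multiples of $\gamma^{(d-1)},\dots,\gamma'$. Finally, $\partial_tB$ equals $c^{d-1}\gamma^{(d)}/(d-1)!$ plus a multiple of $\gamma^{(d-1)}$. ∎

We now fix data for both constructions. Choose $a^0\in\mathbb R^{d-1}$ such that $u^0(s)=(s,a^0)$ satisfies $\det DB(u^0(s))\not\equiv0$. Choose

$$1<r<r_1<r_2<r_3<R$$

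such that this determinant has no zero on $\partial E_{r_3}$.

Let $T_k$ denote the Chebyshev polynomials, and put $p=(T_\mu-T_{\mu-2})/r_1^{\mu}$. For $s=(z+z^{-1})/2$, the numerator equals $(z^{\mu-1}-z^{1-\mu})(z-z^{-1})/2$. Hence, for all large $\mu$,

$$p(\pm1)=0,\qquad |p|\le2r_1^{-\mu}\ \text{on }[-1,1],\qquad |p|\le\tfrac1{20}\ \text{on }\overline{E_r},\qquad |p|\ge4\ \text{outside }E_{r_2}.\tag{5}$$

Take $\delta>0$ small enough for Lemma 1 on $E_{r_3}$, and such that the closed $2\delta$-neighbourhood of $\overline{E_{r_3}}$ lies in $E_R$. We also require that a holomorphic function within $2\delta$ of the identity on $E_{\sqrt r}$ has derivative within $1/2$ of $1$ on $[-1,1]$. This holds for small $\delta$ by Cauchy's estimate.

Suppose that $u(s)$ and $w(s)$ are real and holomorphic on $E_{\sqrt r}$, with

$$\|u-u^0\|\le2\delta,\qquad u(\pm1)=u^0(\pm1),\qquad w(\pm1)=0.$$

If $\|w\|$ is small enough, then $\phi=\theta(u,w)$ fixes $\pm1$ and has positive derivative on $[-1,1]$. Taylor's formula and Eq. (4) then give

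$$|\gamma(\phi(s))-Q(u(s);w(s))|\le C|w(s)|^d,\qquad -1\le s\le1,\tag{6}$$

with $C$ independent of $u$ and $w$.

**Theorem 3.** Eq. (1) holds for every arc in $\mathbb R^d$.

**Proof.** We may assume that $\gamma$ is nondegenerate. Let $w=p^m$, and let $U$ be real and holomorphic on $E_{r_3}$ with $\|U-u^0\|\le\delta$. On the ring $E_{r_3}\setminus\overline{E_{r_2}}$,

$$Q(U;w)=w^{d-1}\big(B(U)+\rho(U)\big),\qquad \rho(U)=\sum_{l<d-1}G_l(U)\,w^{\,l-d+1}.$$

By Eq. (5), the norm and the Lipschitz constant of $\rho$ are $O(4^{-m})$. Split $\rho$ by Eq. (3) and apply Lemma 1 with $H=\rho^{\rm int}$. For all large $m$ we obtain $U$ such that $\Pi=B(U)+\rho^{\rm int}(U)$ is a polynomial map of degree at most $K$, with $K$ independent of $m$.

On the ring, $P=Q(U;w)$ equals $w^{d-1}(\Pi+\rho^{\rm ext})$. This formula continues $P$ to an entire map, and its growth shows that $P$ is a polynomial curve of degree at most $(d-1)\mu m+K$. It is real, and by Eq. (6) its error is at most $C(2r_1^{-\mu})^{dm}$. Since $\varepsilon_n^{\rm pol}$ is nonincreasing,

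$$\limsup_{n\to\infty}(\varepsilon_n^{\rm pol})^{1/n}\le\big(2^{1/\mu}/r_1\big)^{d/(d-1)}.$$

Let $\mu\to\infty$ and then $r\to R$. ∎

### 2.3 The idea and the construction for rational curves

Rational curves can have higher contact with $\gamma$ per unit of degree. However, the curves with high contact need not be real, and they need not depend on the point of contact in a single-valued way. We therefore use them only on small conjugate discs along $\partial E_r$, and glue them to the family $Q$.

Let $\gamma$ be nondegenerate. For $x'(t)\ne0$, the germ of $\gamma-\gamma(t)$ at $t$ is a graph $y=f_t(x)$. The Taylor coefficients of $f_t$ are meromorphic in $t\in E_R$, with powers of $x'(t)$ as denominators.

Let $\mathcal R_q\cong\mathbb C^{(d+1)q}$ be the space of complex polynomial triples $(X,Y,W)$ in $w$ of degree at most $q$, with $Y$ vector-valued, $X(0)=0$, $Y(0)=0$ and $W(0)=1$. We write its elements as curves $C=(X,Y)/W$. Consider the equation

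$$Y/W-f_t(X/W)\equiv e\,w^N\pmod{w^{N+1}},\qquad e\in\mathbb C^{d-1}.\tag{7}$$

A pair $(q,N)$ of positive integers is *attainable* if, for uncountably many $t$, the set of $e$ for which Eq. (7) has a solution in $\mathcal R_q$ has nonempty interior.

**Lemma 3.** Let $(q,N)$ be attainable. There is a holomorphic function $\Theta\not\equiv0$ on $\mathcal U$ with the following property. Near each point where $\Theta\neq0$ there are a holomorphic family $u\mapsto C_u\in\mathcal R_q$ and a holomorphic map $h(u,z)$, with $h(u,0)=0$, such that for small $z$

$$Q\big(u+h(u,z);\,z^N\big)=\gamma(t)+C_u(z^d),\qquad u=(t,a).\tag{8}$$

**Proof.** Let $\mathcal O(E_R)$ be the ring of holomorphic functions on $E_R$, and let $\mathbb K$ be the fraction field of $\mathcal O(E_R)[e]$. Eq. (7) is a polynomial system over $\mathbb K$ for the coefficients of $C$.

Suppose that it has no solution in the algebraic closure of $\mathbb K$. After clearing denominators, the Nullstellensatz gives a nonzero $D_0\in\mathcal O(E_R)[e]$ that vanishes wherever Eq. (7) is solvable. Then $D_0(t,\cdot)\equiv0$ for uncountably many $t$, which is impossible.

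So there is a solution whose coordinates are polynomials over $\mathbb K$ in one algebraic element. Let $D(t,e)\not\equiv0$ be the product of all denominators in these polynomials and in the minimal polynomial of that element, multiplied by the numerator of its discriminant. Near a point with $x'D\ne0$, the minimal polynomial has a holomorphic root. This gives a holomorphic solution $C_{t,e}$ of Eq. (7). Put

$$\Theta=x'\cdot\det DA\cdot(D\circ A),\qquad C_u=C_{A(u)}.$$

By Lemma 2, $\Theta\not\equiv0$.

Near a point with $\Theta\ne0$, use the local coordinates $(\tau,\eta)\mapsto\gamma(\tau)+(0,\eta)$ on $\mathbb C^d$. By Eqs. (4) and (7), the points $Q(u;w)$ and $\gamma(t)+C_u(w)$ have coordinates

$$\big(\tau_0(u,w),\,w^d\eta_0(u,w)\big)\quad\text{and}\quad\big(\tau_1(u,w),\,w^N\eta_1(u,w)\big),$$

where all four functions are holomorphic and $(\tau_i,\eta_i)(u,0)=A(u)$. Since $DA$ is invertible, the implicit function theorem solves

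$$(\tau_0,\eta_0)(u+h,z^N)=(\tau_1,\eta_1)(u,z^d)$$

for $h=h(u,z)$ with $h(u,0)=0$. The second coordinates of the two sides of Eq. (8) carry the same factor $z^{dN}$, so Eq. (8) follows. ∎

**Theorem 4.** If $\gamma$ is nondegenerate and $(q,N)$ is attainable, then

$$\limsup_{n\to\infty}\varepsilon_n^{\rm rat}(\gamma)^{1/n}\le R^{-N/q}.$$

**Proof.** Choose the data of Section 2.2 so that, in addition, $\Theta(u^0(s))$ has no zero on $\partial E_r$. This is possible for a generic real $a^0$ and all but countably many $r$. By compactness we may decrease $\delta$ so that, for each $s_0\in\partial E_r$, Lemma 3 supplies a pair $C_u,h$ defined near the set

$$|u-u^0(s_0)|\le3\delta,\qquad |z|\le\delta.$$

Fix $\mu$ so that Eq. (5) holds.

*(1) The discs.* For a large even integer $J$, put

$$\zeta(s)=1+2r^{-J}T_J(s),\qquad \Omega=\{|\zeta|<\tfrac12\},\qquad \Omega'=\{|\zeta|\le\tfrac14\}.$$

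The critical values of $\zeta$ are $1\pm2r^{-J}$. Hence $\Omega$ consists of $J$ Jordan domains $\Omega_j$ with disjoint closures, and $\zeta$ is a coordinate on each of them. Since $T_J\ge-1$ on $\mathbb R$, these domains avoid the real axis and form conjugate pairs.

For $s=(z+z^{-1})/2$ with $|z|\ge1$, we have $\zeta=1+(z/r)^J+O(r^{-J})$. So each $\Omega_j$ lies within $O(1/J)$ of a point $s_j\in\partial E_r$. Take $J$ so large that this distance is less than $\delta$, that $\overline\Omega\subset E_{r_1}\setminus\overline{E_{\sqrt r}}$, and that $|p|\le1/10$ on $\Omega$. For large $J$, the rational function $g_1=p\,(1-1/\zeta)$ satisfies

$$|g_1|\le r^{-J}\ \text{on }[-1,1],\qquad |g_1|\le\tfrac12\ \text{on }(\Omega\setminus\Omega')\cup E_{\sqrt r},\qquad |g_1|\ge2\ \text{outside }E_{r_2}.\tag{9}$$

For each $\Omega_j$ in the upper half-plane, choose a pair $C^j_u,h_j$ at $s_j$. On the conjugate domain use the conjugate pair, which also satisfies Eq. (8) because $Q$ is real. Now fix $J$, put $g=g_1^m$, and let $m\to\infty$.

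*(2) Gluing on the discs.* For a bounded real holomorphic map $v:\Omega\setminus\Omega'\to\mathbb C^d$, let $\lambda_v$ be the affine map that agrees with $v^{\rm ext}$ at $\pm1$. Put

$$v^+=v^{\rm ext}-\lambda_v\ \text{ on }E_R\setminus\Omega',\qquad v^-=-v^{\rm int}-\lambda_v\ \text{ on }\Omega.$$

Both depend boundedly and linearly on $v$. Moreover $v^+-v^-=v$ on $\Omega\setminus\Omega'$, and $v^+(\pm1)=0$.

Let $U$ be real and holomorphic on $E_{r_3}$ with $\|U-u^0\|\le\delta$. Consider the equations

$$v=h_j(U+v^-,\,g)\quad\text{on }\Omega_j\setminus\Omega',\qquad j=1,\dots,J,\tag{10}$$

for $v$ in a fixed ball on which $\|v^\pm\|\le\delta$. Both $h_j$ and $D_uh_j$ are $O(|z|)$. By Eq. (9), the right-hand side therefore has norm $O(2^{-m})$, and Lipschitz constant $O(2^{-m})$ in $(U,v)$. For large $m$, the contraction principle gives a solution $v(U)$ whose norm and Lipschitz constant are $O(2^{-m})$.

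Put $u^\pm=U+v^\pm$, and let $t^-$ be the first component of $u^-$. Eq. (10) says that $u^+=u^-+h_j(u^-,g)$. By Eq. (8), the formulas

$$P=Q(u^+;g^N)\ \text{ on }E_{r_3}\setminus\Omega',\qquad P=\gamma(t^-)+C^j_{u^-}(g^d)\ \text{ on }\Omega_j\tag{11}$$

agree on the overlaps. They define a real meromorphic map $P$ on $E_{r_3}$.

*(3) Continuation to the sphere.* On $E_{r_3}\setminus\overline{E_{r_2}}$ we have $P=g^{N(d-1)}\big(B(U)+\rho(U)\big)$, where

$$\rho(U)=B(u^+)-B(U)+\sum_{l<d-1}G_l(u^+)\,g^{-N(d-1-l)}.$$

By Eq. (9) and Step (2), $\rho$ has norm and Lipschitz constant $O(2^{-m})$. For large $m$, Lemma 1 gives $U$ with $U(\pm1)=u^0(\pm1)$ such that $\Pi=B(U)+\rho^{\rm int}(U)$ is a polynomial map of degree at most $K$. Here $K$ is independent of $m$.

The formula $P=g^{N(d-1)}(\Pi+\rho^{\rm ext})$ continues $P$ holomorphically to $\mathbb C\setminus\overline{E_{r_2}}$. The pole at $\infty$ has order at most $N(d-1)\mu m+K$. Thus $P$ is rational, and its finite poles lie in $\Omega'$.

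*(4) The degree.* Let $W^j_u$ be the denominator of $C^j_u$. Since $\zeta g_1$ is a polynomial, the function

$$\zeta^{qdm}\,W^j_{u^-}(g^d)$$

is holomorphic on $\Omega_j$, and so is its product with $P$. On $\Omega_j\setminus\Omega'$ it equals $\zeta^{qdm}(1+o(1))$. By Rouché's theorem it has exactly $qdm$ zeros in $\Omega_j$.

The monic polynomial with all these zeros is real, has no real zero, and is a common denominator of $P$. Hence $P$ is a real rational curve of degree at most

$$m\big(qdJ+N(d-1)\mu\big)+K.$$

*(5) The error.* Eq. (6) applies with $u=u^+$ and $w=g^N$. By Eq. (9), the error is at most $Cr^{-dNJm}$. Therefore

$$\limsup_{n\to\infty}(\varepsilon_n^{\rm rat})^{1/n}\le r^{-dNJ/(qdJ+N(d-1)\mu)}.$$

The integer $\mu$ does not depend on $J$. Let $J\to\infty$ and then $r\to R$. ∎

### 2.4 Discussions on the convergence rate for plane arcs

It remains to find attainable pairs. If $C\in\mathcal R_q$ has $X'(0)\ne0$, its germ at $w=0$ is a graph over $x$. Let $\mathcal J(C)\in\mathbb C^{(d-1)N}$ be the list of Taylor coefficients of orders $1,\dots,N$ of this graph. We call such a list a *jet*.

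**Lemma 4.** Let $q\ge d$ and $N=\lfloor((d+1)q-2)/(d-1)\rfloor$. There is a nonzero polynomial $D_q$ with rational coefficients such that the image of $\mathcal J$ contains every jet at which $D_q\ne0$.

**Proof.** Take a general $C$, with normal bundle as in Theorem 1. By the Euler sequence, the tangent space of $\mathcal R_q$ at $C$ consists of the sections of $C^*T\mathbb P^d$ that vanish at $0$. Since $H^1(T\mathbb P^1(-1))=0$, these project onto all sections of the normal bundle that vanish at $0$.

The variation of the graph is the normal component $\delta y-(dy/dx)\,\delta x$. Each $b_i$ is at least $N$, so its Taylor coefficients of orders $1,\dots,N$ can be prescribed freely. Thus $\mathcal J$ is a submersion at $C$, and its image is Zariski dense. The map is defined over $\mathbb Q$, so Chevalley's theorem gives $D_q$. ∎

For $d=2$ this gives contact of order $3q-1$ with a generic germ. The next lemma keeps the same ratio of contact to degree for every germ.

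**Lemma 5.** Let $d=2$ and $q\ge2$, and let $y=f(x)$ be a holomorphic germ with $f(0)=0$. There are $1\le q'\le q$ and a nonconstant $C\in\mathcal R_{q'}$ such that $Y/W-f(X/W)$ either vanishes identically or vanishes at $0$ to an order $N'\ge(3-1/q)q'$.

**Proof.** Apply Lemma 4, with $N=3q-2$. Take a line through the jet of $f$ that is not contained in $\{D_q=0\}$, and an algebraic curve in the domain of $\mathcal J$ that dominates this line. On the smooth completion of that curve, choose a local parameter $\sigma$ at a point over the jet of $f$.

We obtain nonconstant curves $C_\sigma\in\mathcal R_q$ for small $\sigma\ne0$, with coefficients meromorphic at $\sigma=0$. We also obtain polynomials $\delta_\sigma(x)$, holomorphic in $\sigma$ and with $\delta_0=0$, such that

$$F_\sigma(x,y)=y-f(x)-\delta_\sigma(x)$$

vanishes along $C_\sigma$ to order at least $3q-1$ at $w=0$.

Blow up points over $\sigma=0$ until $(\sigma,w)\mapsto C_\sigma(w)$ becomes a holomorphic map $\Psi$ from a smooth surface to $\mathbb P^2$. The fibre over $\sigma=0$ is a tree $\sum m_iZ_i$ of smooth rational curves. Let $q_i$ be the degree of $\Psi^*\mathcal O(1)$ on $Z_i$. The total degree is the same on all fibres, so

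$$0<\sum m_iq_i\le q.\tag{12}$$

The closure $\Sigma$ of $\{w=0,\ \sigma\neq0\}$ is a section, and $\Psi$ maps it to the origin. In the central fibre, let $Z$ be the connected component of the preimage of the origin that meets $\Sigma$. It is a point or a union of components. Let $I$ index the components that meet $Z$ without lying in it. By Eq. (12), $I$ is nonempty. For $i\in I$ we have $q_i\ge1$, and $Z_i$ meets $Z$ in exactly one point because the fibre is a tree.

The function $G=F_\sigma\circ\Psi$ is holomorphic near $Z$. If it vanishes identically on the germ of some $Z_i$ with $i\in I$, then $\Psi|_{Z_i}$ is the required curve. Otherwise, let $N_i$ be the order of $G|_{Z_i}$ at $Z_i\cap Z$. In a small neighbourhood of $Z$, write

$$\operatorname{div}G=V+H,\qquad \operatorname{div}\sigma=V'+H'.$$

Here $V$ and $V'$ are supported on $Z$, and are zero if $Z$ is a point. The divisor $H'$ is the part of $\sum_{i\in I}m_iZ_i$ in the neighbourhood. The divisor $H\ge(3q-1)\Sigma$ has no component in the central fibre.

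A compact curve has intersection number zero with a principal divisor. Hence $V\cdot H'=-V\cdot V'=H\cdot V'$, and

$$\sum_{i\in I}m_iN_i=(V+H)\cdot H'=H\cdot(V'+H')\ge(3q-1)\,\Sigma\cdot\operatorname{div}\sigma=3q-1.$$

By Eq. (12), some $i\in I$ has $N_i/q_i\ge(3q-1)/q$. Parameterize $Z_i$ so that $w=0$ is its point on $Z$, and take $C=\Psi|_{Z_i}$. ∎

**Theorem 5.** Every plane arc satisfies $\limsup_{n\to\infty}\varepsilon_n^{\rm rat}(\gamma)^{1/n}\le R^{-3}$.

**Proof.** First suppose that $\gamma$ lies on a rational algebraic curve. That curve has infinitely many real points, so it has a birational parameterization $\Psi$ with real coefficients [21]. The arc lifts to the normalization, which gives $\gamma=\Psi\circ\psi$ with $\psi:[-1,1]\to\mathbb{RP}^1$ continuous and injective. After a real Möbius change of parameter, $\psi$ is an increasing homeomorphism of $[-1,1]$. Hence $\varepsilon_n^{\rm rat}=0$ for large $n$.

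Otherwise $\gamma$ is nondegenerate. By the identity theorem, the identically vanishing case of Lemma 5 occurs for no germ $f_t$. Fix $q\ge2$. For each $t$ with $x'(t)\ne0$, Lemma 5 solves Eq. (7) with some $e\ne0$ and some pair $(q',N')$ satisfying $N'/q'\ge3-1/q$. Rescaling $w$ gives every $e\neq0$.

There are only countably many pairs, so one of them occurs for uncountably many $t$ and is attainable. Apply Theorem 4 and let $q\to\infty$. ∎

### 2.5 Illustration for the root-finding problem

For graphs, the results take the form considered in [1].

**Corollary 1.** Let $f$ be real and holomorphic in $E_R$. There are rational curves $(\phi_n,\psi_n)=(X_n,Y_n)/W_n$ of degree at most $n$ such that $\phi_n$ is an increasing bijection of $[-1,1]$ and

$$\max_{-1\le s\le1}|f(\phi_n(s))-\psi_n(s)|\le R^{-3n+o(n)}.$$

For large $n$, every simple root $t^\star\in(-1,1)$ of $f$ satisfies $|\phi_n(s^\star)-t^\star|\le R^{-3n+o(n)}$ for some real root $s^\star$ of $Y_n$. The same statements hold with $W_n=1$ if $3$ is replaced by $2$.

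**Proof.** The case of affine $f$ is trivial. Otherwise take $\gamma(t)=(t,f(t))$. The first component of $Q$ is then $\theta$, so the first component of each constructed curve is exactly the function $\phi$ in Eq. (6). The exact parameterization in the proof of Theorem 5 also has an increasing first component. This gives the error bound.

If the error is at most $\varepsilon>0$, then $\psi_n$ has opposite signs at the two points $\phi_n^{-1}(t^\star\pm C\varepsilon)$, where $C=2/|f'(t^\star)|$ and $\varepsilon$ is small. So $Y_n$ has a root between them. ∎

Thus one polynomial of degree $n$ locates all the simple interior roots at the same time.

**Example 1.** Let $f=\sum_{j\ge1}R^{-j!}T_{j!}$, with partial sums $S_j$. Suppose that a rational function $\psi$ of degree $n$ satisfies $|f-\psi|<R^{-j!}/2$ on $[-1,1]$. For large $j$, the difference $\psi-S_{j-1}$ then alternates in sign at the $j!+1$ extreme points of $T_{j!}$. This forces $n+(j-1)!\ge j!$.

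With the parameter fixed, the upper limit of the $n$-th root of the best error is therefore $R^{-1}$, even with free poles. With reparameterization it is at most $R^{-2}$ for polynomial curves and at most $R^{-3}$ for rational curves.

## §3 Extending the rational rate to higher dimensions

In odd dimensions the local curves can be written down. The construction is suggested by Sylvester's representation of a binary form of degree $2k-1$ as a sum of $k$ powers.

**Lemma 6.** Let $d=2k-1\ge3$, and let $\gamma$ be nondegenerate. For every $N\ge1$, the pair $(q,N)$ with $q=\lceil((k-1)(N+1)+d)/k\rceil$ is attainable.

**Proof.** Fix $t$ with $x'(t)\Delta(t)\ne0$. Subtract a linear function of $x$ from $y$, and apply an invertible linear map to $y$, so that the germ becomes $y_i=x^i+O(x^{d+1})$ for $2\le i\le d$. Substituting $\sigma x$ for $x$ and $\sigma^iy_i$ for $y_i$, with small $\sigma\neq0$, brings its jet arbitrarily close to that of $y_i=x^i$. These changes preserve $\mathcal R_q$ and act on $e$ by invertible linear maps.

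It therefore suffices to find a zero of the map

$$\mathcal E:\mathcal R_q\to\mathbb C^{(d-1)N},\qquad C\longmapsto\big(Y_i/W-(X/W)^i\big)_{2\le i\le d}\bmod w^{N+1},$$

at which $\mathcal E$ is a submersion. Indeed, the corresponding map for a nearby germ then has a neighbourhood of $0$ in its image.

Let $z_1(w),\dots,z_k(w)$ be the roots of $z^k=1+w$ near $w=0$, with $z_1(0)=1$. For a polynomial $F(z)$, the trace $\operatorname{Tr}F=\sum_jF(z_j(w))$ is a polynomial in $w$ of degree at most $(\deg F)/k$. Put

$$\Gamma(z)=\big(1,z-1,\dots,(z-1)^d\big),\qquad \lambda(z)=\Big(\frac{1+z+\dots+z^{k-1}}k\Big)^{N+1},\qquad (W,X,Y)=\operatorname{Tr}(\lambda\Gamma).$$

This triple has degree at most $q$ and is congruent to $\lambda(z_1)\Gamma(z_1)$ modulo $w^{N+1}$. So it defines an element of $\mathcal R_q$ at which $\mathcal E$ vanishes.

Consider the variations $\operatorname{Tr}(\alpha\Gamma+\beta\Gamma')$, where $\alpha$ and $\beta$ are polynomials of degree at most $(k-1)(N+1)$ that vanish at all $k$-th roots of unity. These variations are tangent to $\mathcal R_q$. By Hermite interpolation, the coefficients of $w,\dots,w^N$ in $\alpha(z_j(w))$ and $\beta(z_j(w))$ can be prescribed freely for all $j\ge2$.

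Let $\mathcal L_w:\mathbb C^{d+1}\to\mathbb C^{d-1}$ be the differential of $(W,X,Y)\mapsto(Y_i/W-(X/W)^i)_i$ at $\lambda(z_1)\Gamma(z_1)$. It is surjective, and its kernel is spanned by $\Gamma(z_1)$ and $\Gamma'(z_1)$. Hence the variation of $\mathcal E$ is

$$\sum_{j=2}^k\big(\alpha(z_j)\,\mathcal L_w\Gamma(z_j)+\beta(z_j)\,\mathcal L_w\Gamma'(z_j)\big)\bmod w^{N+1}.$$

The $2k$ vectors $\Gamma(z_j),\Gamma'(z_j)$ form a basis of $\mathbb C^{d+1}$, since their determinant is a confluent Vandermonde determinant. So the $2k-2$ vectors in the sum form a basis of $\mathbb C^{d-1}$ for $w$ near $0$. Every variation is thus obtained, and $\mathcal E$ is a submersion. ∎

**Theorem 6.** Let $\gamma=(x,y)$ be an arc in $\mathbb R^d$.

(a) If $d$ is odd, Eq. (2) holds.

(b) For any $d\ge2$, Eq. (2) holds if $x$ is nonconstant and the meromorphic functions $(d/dx)^ly_i$, with $l\ge1$ and $2\le i\le d$, are algebraically independent over $\mathbb Q$.

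(c) If $d$ is even, then $\limsup_{n\to\infty}\varepsilon_n^{\rm rat}(\gamma)^{1/n}\le R^{-(d+2)/d}$ without further assumptions.

**Proof.** (a) We may assume that $\gamma$ is nondegenerate. In Lemma 6, $N/q\to k/(k-1)=(d+1)/(d-1)$ as $N\to\infty$. Apply Theorem 4.

(b) The hypothesis implies that $\gamma$ is nondegenerate. Take $q$, $N$ and $D_q$ from Lemma 4. For all but countably many $t$, the polynomial $D_q$ is nonzero at the jet of $f_t$. It stays nonzero when a small vector $e$ is added to the coefficient of order $N$. Realize this modified jet by a curve in $\mathcal R_q$, and rescale $w$ so that $X'(0)=1$. The curve solves Eq. (7), so $(q,N)$ is attainable. Apply Theorem 4 and let $q\to\infty$.

(c) Regard $\gamma$ as an arc in $\mathbb R^{d+1}$, apply (a), and project. ∎

## §4 Lower bounds and comparisons among different methods

Let $\xi_{ik}$, for $2\le i\le d$ and $k\ge0$, be independent and uniformly distributed on $[-1,1]$. Put

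$$f_i(t)=\sum_{k\ge0}\xi_{ik}R^{-k}T_k(t),\qquad \gamma_\xi(t)=(t,f_2(t),\dots,f_d(t)).\tag{13}$$

Every $\gamma_\xi$ is an arc holomorphic in $E_R$, and all the $f_i$ have a common Lipschitz constant $\Lambda$ on $[-1,1]$.

**Theorem 7.** For every $d\ge2$, almost surely

$$\lim_{n\to\infty}\varepsilon_n^{\rm pol}(\gamma_\xi)^{1/n}=R^{-d/(d-1)},\qquad \lim_{n\to\infty}\varepsilon_n^{\rm rat}(\gamma_\xi)^{1/n}=R^{-(d+1)/(d-1)}.$$

The same limits hold if the error is measured by the Hausdorff distance between $\gamma_\xi([-1,1])$ and $P([-1,1])$.

**Proof.** With the other coefficients fixed, the vector $(f_i^{(l)}(0))_{i,\,1\le l\le N}$ is an invertible affine image of $(\xi_{ik})_{i,\,1\le k\le N}$. It therefore has a density. There are only countably many polynomials over $\mathbb Q$, so the hypothesis of Theorem 6(b) holds almost surely. Together with Theorem 3, this proves the upper bounds.

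The Hausdorff distance does not exceed the error in the definition of $\varepsilon_n$. So it remains to prove the lower bounds for the Hausdorff distance.

Let $k_n$ be the number of coefficients of a curve of degree $n$. It is $d(n+1)$ in the polynomial case and $(d+1)(n+1)$ in the rational case. The claimed exponent is $\kappa=\lim k_n/((d-1)n)$. Fix $\kappa<\kappa_1<\kappa_2$, and put

$$M=\lceil\kappa_1n\rceil,\qquad \ell=(d-1)M,\qquad \varepsilon=R^{-\kappa_2n}.$$

Then $\ell-k_n\ge cn$ for large $n$, with $c>0$. Let $x_1,\dots,x_M$ be the zeros of $T_M$.

*(1) The values that curves can take.* Consider the real algebraic set $\widetilde Z$ defined by

$$X_1(s_j)=x_jW(s_j),\qquad X_i(s_j)=y_{ij}W(s_j),\qquad v_jW(s_j)=1,$$

for $1\le j\le M$ and $2\le i\le d$. The unknowns are the $k_n$ coefficients and the numbers $s_j$, $v_j$ and $y_{ij}$. In the polynomial case $W=1$.

At a point of $\widetilde Z$, the function $X_1/W$ takes $M\ge2$ distinct values and so is nonconstant. Hence the projection to the coefficients has finite fibres, and $\dim\widetilde Z\le k_n$. There are $O(n)$ unknowns, and the equations have degree at most $n+2$. By Theorem 2, every affine section of $\widetilde Z$ has at most $\beta_n=e^{O(n\log n)}$ components. Let $Z\subset\mathbb R^\ell$ be the projection of $\widetilde Z$ to the coordinates $y_{ij}$.

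Suppose that a curve $P$ of degree at most $n$ is within Hausdorff distance $\varepsilon$ of $\gamma_\xi$. For large $n$ we have $|x_j|<1-\varepsilon$, so the first component of $P$ takes every value $x_j$. It follows that the vector $(f_i(x_j))$ is within $(1+\Lambda)\varepsilon$ of $Z$ in the maximum norm.

Condition on all $\xi_{ik}$ with $k\ge M$. The vector $\xi'=(\xi_{ik})_{k<M}$ is then an invertible affine function of $(f_i(x_j))$. By discrete Chebyshev orthogonality, this function has Lipschitz constant at most $2R^M$. So $\xi'$ lies within

$$\epsilon=2(1+\Lambda)R^M\varepsilon=O\big(R^{-(\kappa_2-\kappa_1)n}\big)$$

of the corresponding affine image $Z'$ of $Z$.

*(2) Counting cubes.* Take a cubical grid of side $\epsilon\le1$ in $\mathbb R^\ell$. Every projection of $Z'$ to $k_n+1$ coordinates has measure zero. So, after a generic translation of the grid, no face of codimension greater than $k_n$ meets $Z'$.

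For each closed cube that meets $Z'$, choose a face $F$ of least dimension that meets $Z'$, allowing the cube itself. The relative boundary of $F$ misses $Z'$. Hence the relative interior of $F$ contains a whole component of the intersection of $Z'$ with the affine span of $F$. Each such intersection has at most $\beta_n$ components, and a face of codimension $j$ belongs to $2^j$ cubes.

The cubes meeting $[-2,2]^\ell$ involve at most $7/\epsilon$ grid values in each coordinate. So the number of these cubes that meet $Z'$ is at most

$$\sum_{j\le k_n}\binom\ell j\Big(\frac{14}{\epsilon}\Big)^{j}\beta_n\le2^\ell\Big(\frac{14}{\epsilon}\Big)^{k_n}\beta_n.$$

*(3) The probability.* The $\epsilon$-neighbourhood of a cube has volume $(3\epsilon)^\ell$, and $\xi'$ is uniform on $[-1,1]^\ell$. The probability that $\xi'$ is within $\epsilon$ of $Z'$ is therefore at most

$$e^{O(n\log n)}\,\epsilon^{\,\ell-k_n}\le e^{-c'n^2}$$

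for large $n$, with $c'>0$ independent of the conditioning. By the Borel–Cantelli lemma, almost surely the Hausdorff error is at least $R^{-\kappa_2n}$ for all large $n$. Let $\kappa_2$ decrease to $\kappa$ along a sequence. ∎

Table 1 compares the methods for the graph of a real function holomorphic in $E_R$. Each rate is the smallest bound on $\limsup(\text{error})^{1/n}$ that holds for all such functions.

**Table 1.** Sharp rates for plane graphs.

| Approximant of degree $n$ | Parameterization | Rate | Attained by |
|---|---|---|---|
| Polynomial | Fixed | $R^{-1}$ | Example 1 |
| Rational function | Fixed | $R^{-1}$ | Example 1 |
| Polynomial curve | Free | $R^{-2}$ | Almost every graph in Eq. (13) |
| Rational curve | Free | $R^{-3}$ | Almost every graph in Eq. (13) |

## §5 Discussions and conclusions

For every analytic plane arc, reparameterization squares the Bernstein bound for polynomial curves and cubes it for rational curves. For every analytic arc in $\mathbb R^3$, the corresponding exponents are $3/2$ and $2$. In each case the exponent is the limiting number of coefficients per unit of degree, divided by the codimension of the arc. Theorem 7 shows that no choice of reparameterization can improve it in general. No assumption on curvature or torsion is needed, and the arc need not be short.

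Three limitations remain. Firstly, for even $d\ge4$, Eq. (2) is proved under the condition of Theorem 6(b), while the exponent proved for all arcs is $(d+2)/d$. Secondly, the terms $o(n)$ depend on the arc and are not estimated, so the results do not decide the fixed-degree conjectures of [7, 8]. Finally, the constructions use the holomorphic extension of the arc. It would be useful to reach the same rates by a stable progressive algorithm that uses only real samples.
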